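# Resolution Limit of Mode Seeking for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric cluster analysis identifies clusters with the modes of a kernel density estimate. We determine, up to absolute constants, the separation it needs with spherical kernels when two equally weighted clusters in $R^d$ are translates of an unknown log-concave density. In within-cluster standard deviations, the worst case is $d^{1/5}$. For large $d$ there is a mixture with separation $cd^{1/5}$ and Bayes error $\exp(-\Omega(d^{1/5}))$ in which no radially nonincreasing kernel, of any radius, reveals a valley, even with unlimited data. At any separation $\Delta\ge Cd^{1/5}$, Gaussian mean shift with a suitable radius and unlimited data has error $\exp(-\Omega(\Delta))$ for every log-concave shape. The positive result extends to more clusters and to finite samples. When the two shapes may differ, the threshold for the Gaussian kernel is $d^{1/4}$ if the total variances agree, and $d^{1/2}$ in general.

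**Keywords:** Bayes classifier; High dimension; Log-concave density; Mean shift procedure; Mode seeking; Nonparametric cluster analysis

## 1. INTRODUCTION

When the shape of the clusters in a feature space is unknown, it is natural to let the data define them. The modes of a density estimate become the cluster centres, and the mean shift procedure [1,2] carries each point to one of them. Comaniciu and Meer [3] built a complete algorithm on this idea, accepting two centres as distinct only if a valley separates them. On two normal clusters in three dimensions, they found its error to be almost that of the Bayes classifier, although it was told nothing about the clusters. How far does this observation extend when the clusters are not normal and the dimension is not small?

The convergence of the procedure has been studied in detail [3–6], and so has its consistency for the basins of attraction of a fixed density [7]. These results do not say whether the basins correspond to the groups which generated the data. For normal clusters more is known. Two equally weighted standard normal clusters produce two modes once their distance exceeds 2, in every dimension [8], and mode seeking guarantees for spherical normal mixtures have been given at separation of order $\sqrt d$ [5,9]. Comparing pairwise distances separates spherical normal clusters at about $d^{1/4}$ [10]. Spectral methods handle log-concave clusters at a separation with no polynomial dependence on $d$, but they first project the data [11].

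We consider log-concave clusters, a class containing normal, Laplace and logistic densities, skewed densities, and uniform densities on convex bodies. Table 1 summarises the results. Each entry is sufficient for Gaussian mean shift, and necessary in the worst case. We know of no earlier determination of these thresholds.

**Table 1.** Separation needed for two equally weighted log-concave clusters, with unlimited data and the best radius

| Clusters | Threshold | Necessity is proved for |
|---|---|---|
| Same shape | $d^{1/5}$ | every spherical kernel |
| Any shapes, same total variance | $d^{1/4}$ | the Gaussian kernel |
| Any shapes | $d^{1/2}$ | the Gaussian kernel |

The Bayes classifier needs only a constant separation in all three cases. The dimension therefore limits mode seeking even when there is no estimation error.

The exponent $1/5$ comes from two competing effects. A Gaussian window of radius $h$ blurs distances below $h$. It also reweights a cluster by $\exp(-\|x\|^2/2h^2)$. Since $\|x\|^2$ fluctuates by about $\sqrt d$, the window can concentrate on a part of the cluster with probability $\exp(-d/h^4)$. In an exponential tail, such a part lies at distance $d/h^4$. The two effects balance at $h=d^{1/5}$.

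Section 2 gives the definitions and tools. Clusters without a valley are constructed in section 3, and the matching positive result is proved in section 4. Finite samples are treated in section 5, and clusters of different shapes in section 6.

## 2. DENSITY ESTIMATES OF LOG-CONCAVE MIXTURES

Let $d\ge2$, and let the data have density

$$f(x)=\sum_{j=1}^k w_j\,p_j(x-m_j),\qquad w_j\ge w>0,\qquad \|m_i-m_j\|\ge\Delta\quad(i\ne j) \tag{1}$$

Each $p_j$ is a log-concave density with mean zero and covariance $\Sigma_j\preceq I$. The unit of length thus bounds every within-cluster standard deviation. The *total variance* of cluster $j$ is $\operatorname{tr}\Sigma_j$. The letters $c$ and $C$, with or without indices, denote positive absolute constants.

A *spherical kernel* is a probability density $K(x)$ which is a nonincreasing function of $\|x\|$. The radius is regarded as part of $K$. With unlimited data the kernel density estimate is $f_K=K*f$.

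For the Gaussian kernel with covariance $h^2I$ we write $f_h$, and put $t=h^{-2}$. The mean shift procedure is then $Y_{l+1}=T(Y_l)$, where, for $X\sim f$,

$$T(y)=\frac{E\,Xe^{-t\|X-y\|^2/2}}{E\,e^{-t\|X-y\|^2/2}}=y+h^2\nabla\log f_h(y) \tag{2}$$

The Jacobian $DT=I+h^2\nabla^2\log f_h$ equals $t$ times the covariance of the reweighted distribution in (2).

Marginals and convolutions of log-concave densities are log-concave [12]. If $X$ is log-concave with mean zero and covariance at most $I$, Borell's lemma [12] gives

$$E\,e^{c_0|\theta\cdot X|}\le2\qquad(\|\theta\|\le1) \tag{3}$$

The Poincaré constant of such an $X$ is at most $C\log d$, by a theorem of Klartag [13]. Hence, by Gromov and Milman [14], every set $G$ with $P(X\in G)\ge1/2$ satisfies

$$P(\operatorname{dist}(X,G)>r)\le Ce^{-cr/\sqrt{\log d}} \tag{4}$$

We also need a normal lower tail for $\|X\|^2$.

**Lemma 1.** If $X$ is log-concave with mean zero and covariance $\Sigma$, then for all $\lambda\ge0$

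$$E\exp\left(-\lambda(\|X\|^2-\operatorname{tr}\Sigma)\right)\le\exp\left(4\lambda^2\operatorname{tr}\Sigma^2\right) \tag{5}$$

Letting $\lambda\to0$ gives $\operatorname{Var}\|X\|^2\le8\operatorname{tr}\Sigma^2$. For $\Sigma=I$ this is the thin-shell theorem of Klartag and Lehec [15], with the sharp constant [16]. Lemma 1 is proved in the appendix by combining the main estimate of [16,17] with a transport inequality. We claim no priority for the lemma.

## 3. CLUSTERS WITHOUT A VALLEY

Write $x=(s,z)$ with $s\in R$ and $z\in R^{d-1}$.

**Theorem 1.** For every sufficiently large $d$ there is an even log-concave density $p$ with identity covariance such that, for every $\Delta\le cd^{1/5}$, the mixture

$$f(s,z)=\tfrac12p(s-\Delta/2,z)+\tfrac12p(s+\Delta/2,z) \tag{6}$$

has the following properties.

(a) For every spherical kernel, $f_K(s,z)$ is nonincreasing in $\|z\|$ and $f_K(s,0)$ is nonincreasing in $|s|$. In particular, all the upper level sets of $f_K$ are connected.

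(b) For a Gaussian or Epanechnikov kernel of any radius, the origin is the only stationary point in $\{f_K>0\}$. The mean shift procedure converges to it from every point of that set.

(c) The Bayes error is at most $2e^{-c_0\Delta/2}$.

*Proof:* Statement (c) follows from (3) by classifying with the sign of $s$. For the others we truncate a normal density just inside the shell which carries its mass. Put

$$N=d-3,\qquad \varepsilon=N^{-2/5}/11,\qquad \Lambda=N\varepsilon^2=N^{1/5}/121$$

and take $d$ so large that $\Lambda\ge1$. For $L>0$ define

$$\alpha(s)=(1-s^2/L^2)_+,\qquad q(s)=N(1-\varepsilon-\varepsilon|s|/L)$$

$$p_L(s,z)\propto\alpha(s)\,e^{-\|z\|^2/2}\,\mathbf 1\{\|z\|^2\le q(s)\} \tag{7}$$

Since $q$ is concave, $p_L$ is log-concave.

*Step 1: the chi-square distribution.* Let $F$ be the chi-square distribution function with $d-1$ degrees of freedom, so that $F''(u)/F'(u)=(N-u)/(2u)$. As $\varepsilon\le1/8$,

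$$\frac{F''(u)}{F'(u)}\ge\frac\varepsilon2\quad\text{for }0<u\le N(1-\varepsilon),\qquad \frac{F''(u)}{F'(u)}\le4\varepsilon\quad\text{for }u\ge N(1-4\varepsilon) \tag{8}$$

Let $N(1-3\varepsilon)\le u\le N(1-\varepsilon)$. The first bound gives $F(u)\le2F'(u)/\varepsilon$. The second gives $F(u)\ge F'(u)\int_0^{N\varepsilon}e^{-4\varepsilon x}dx\ge F'(u)/(8\varepsilon)$. On this interval, therefore,

$$\varepsilon/2\le(\log F)'(u)\le8\varepsilon \tag{9}$$

*Step 2: the covariance.* Under $p_L$, the variable $\xi=s/L$ has density proportional to $(1-\xi^2)F(N(1-\varepsilon-\varepsilon|\xi|))$ on $[-1,1]$. By (9), the logarithm of the second factor decreases in $|\xi|$ at a rate between $\Lambda/2$ and $8\Lambda$.

Thus $|\xi|$ is stochastically smaller than an exponential variable of rate $\Lambda/2$. Also, on $|\xi|\le1/(8\Lambda)$ the density is at least a third of its maximum, so the maximum is at most $12\Lambda$. A density bounded by $b$ has variance at least $1/(12b^2)$. The standard deviation of $\xi$ therefore satisfies

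$$1/(42\Lambda)\le\sigma_\xi\le3/\Lambda \tag{10}$$

The covariance of $p_L$ is $\operatorname{diag}(L^2\sigma_\xi^2,\sigma_z^2I)$, where $\sigma_z\le1$ does not depend on $L$. Choose $L=\sigma_z/\sigma_\xi$. The covariance becomes $\sigma_z^2I$. Since $L\le42\Lambda$ and $\Lambda\ge1$,

$$L^2\varepsilon\le42^2/11^5<1/72,\qquad 9L^2\le N\varepsilon \tag{11}$$

We prove (a) and (b) for $p_L$ and every $\Delta\le L$. Dilation by $1/\sigma_z$ preserves both properties and gives identity covariance. It also turns the upper limit on $\Delta$ into $1/\sigma_\xi\ge\Lambda/3$, as required.

*Step 3: spherical windows.* For fixed $s$, both $f(s,\cdot)$ and $K(s,\cdot)$ are radially nonincreasing. Convolution preserves this property, which proves the first assertion of (a).

Every spherical kernel is a mixture of uniform kernels on balls. It is therefore enough to show that the probability $\Phi_R(y)$ of the ball of radius $R$ centred on $(y,0)$ is nonincreasing in $|y|$. With $F=0$ on the negative axis,

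$$\Phi_R(y)\propto\sum_\pm\int_{-L}^{L}\alpha(s)\min\left\{F\left(R^2-(s\pm\Delta/2-y)^2\right),\,F(q(s))\right\}ds \tag{12}$$

This is an even function of $y$. Put $L'=L+\Delta/2$.

Suppose first that $R^2\le N(1-2\varepsilon)$. The minimum in (12) is then always its first term. Hence $\Phi_R$ is proportional to the convolution of $F(R^2-s^2)$ with

$$A(s)=\alpha(s-\Delta/2)+\alpha(s+\Delta/2)$$

Since $\Delta\le L$, the function $A$ is an even concave parabola on $[-\Delta/2,\Delta/2]$, and both its terms are nonincreasing beyond $\Delta/2$. Its derivative is negative almost everywhere on $(0,L')$. So $\Phi_R$ is a convolution of two even unimodal functions, and is nonincreasing in $|y|$.

Suppose next that $R^2>N(1-2\varepsilon)$. For $y\ge L'$, every integrand in (12) is nonincreasing in $y$. For $|y|\le L'$, the number $x=s\pm\Delta/2-y$ satisfies $|x|\le3L$, so that $u=R^2-x^2\ge N(1-3\varepsilon)$. By (8) and (11),

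$$\frac{d^2}{dx^2}F(R^2-x^2)=-2F'(u)+4x^2F''(u)\le F'(u)(-2+144L^2\varepsilon)\le0$$

The minimum of a concave function and a constant is concave. Thus $\Phi_R$ is even and concave on $[-L',L']$, which completes the proof of (a).

*Step 4: stationary points.* For the two kernels in (b), $f_K$ is continuously differentiable. Let $f_K(s,z)>0$.

If $z\ne0$, pair the points of the window by reflection in the hyperplane through $(s,z)$ with normal $(0,z)$. In each pair, $f$ is strictly larger at the point nearer the axis, unless it vanishes at both. The derivative of $f_K$ in the direction $(0,z)$ is therefore negative.

If $z=0$ and $s\ge L'$, all the mass lies on one side, and the derivative in $s$ is negative. If $z=0$ and $0<s<L'$, the sufficiently small balls in the mixture representing $K$ contribute a negative derivative, because $A'<0$ almost everywhere near $s$. The other balls contribute a nonincreasing function. By symmetry, only the origin is stationary.

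Finally, the ascent inequality of [3,4] holds with integrals in place of sums. It gives

$$f_K(Y_{l+1})-f_K(Y_l)\ge\gamma_K\,f_K(Y_l)\,\|Y_{l+1}-Y_l\|^2$$

for some $\gamma_K>0$. The iterates are bounded and their steps tend to zero, so every limit point is a stationary point in $\{f_K>0\}$. ∎

Only the upper bounds (11) on $L$ were used in Steps 3 and 4. Normalising the whole mixture to identity covariance shrinks $L$ and $\Delta$ by the same factor, so this preprocessing does not create a valley either.

## 4. MEAN SHIFT CONVERGENCE

We return to the general mixture (1) and the Gaussian kernel. Put

$$\kappa=1+\frac d{h^4},\qquad B=\begin{cases}0&\text{if }p_1=\dots=p_k\\ \kappa+h^{-2}\max_{i,j}|\operatorname{tr}\Sigma_i-\operatorname{tr}\Sigma_j|&\text{otherwise}\end{cases} \tag{13}$$

**Theorem 2.** There are absolute constants $c,C$ with the following property. Suppose that

$$h\ge Cd^{1/5},\qquad Ch\sqrt{\log(2/w)+B}\le\Delta\le h^2/C \tag{14}$$

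Then for each $i$:

(a) $f_h$ has exactly one stationary point $y_i^*$ within distance $h$ of $m_i$. It is a nondegenerate mode, and $\|y_i^*-m_i\|\le h/4$.

(b) On the sphere of radius $\Delta/8$ about $m_i$, we have $f_h\le e^{-c\Delta^2/h^2}f_h(y_i^*)$.

(c) Started at a random point of cluster $i$, the mean shift procedure converges to $y_i^*$ with probability at least $1-\eta$, where

$$\eta=Ck\left(e^{-c\Delta}+e^{-ch^2/\sqrt{\log d}}\right) \tag{15}$$

Since $\Delta$ is only a lower bound in (1), the centres may be arbitrarily far apart.

To prepare the proof, let $\xi_j\sim p_j$ and define

$$\ell_{j,y}(x)=t\,x\cdot y-\tfrac t2\left(\|x\|^2-\operatorname{tr}\Sigma_j\right)$$

$$g_j(y)=E\,e^{-t\|\xi_j-y\|^2/2}=e^{-t(\|y\|^2+\operatorname{tr}\Sigma_j)/2}\,E\,e^{\ell_{j,y}(\xi_j)} \tag{16}$$

The variable $\ell_{j,y}(\xi_j)$ has mean zero, so all its exponential moments are at least 1. Call $y$ *regular* if $E\,e^{4\ell_{j,y}(\xi_j)}\le e^{C_1\kappa}$ for every $j$, and put $r=c_0h^2/16$.

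**Lemma 2.** For a suitable $C_1\ge1$, every point within $2r$ of the origin is regular. If $X\sim p_i$, then with probability at least $1-Cke^{-ch^2/\sqrt{\log d}}$ every point within $r$ of $X$ is regular.

*Proof:* Let $G_j=\{y:E\,e^{8\ell_{j,y}(\xi_j)}\le e^{300\kappa}\}$. Lemma 1 shows that $0\in G_j$. For $X$ independent of $\xi_j$,

$$8\ell_{j,X}(\xi_j)=-4t\left(\|\xi_j-X\|^2-\operatorname{tr}(\Sigma_i+\Sigma_j)\right)+4t\left(\|X\|^2-\operatorname{tr}\Sigma_i\right)$$

The vector $\xi_j-X$ is log-concave with covariance at most $2I$. By Lemma 1, the exponential of the first term has expectation at most $e^{256t^2d}$. Its conditional expectation given $X$ is thus at most $4e^{256t^2d}$ with probability at least $3/4$. By Chebyshev's inequality, the second term is at most $4t\sqrt{32d}\le12\kappa$ with probability at least $3/4$. Hence $P(X\in G_j)\ge1/2$.

If $y\in G_j$ and $\|v\|\le2r$, the Cauchy–Schwarz inequality and (3) give

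$$E\,e^{4\ell_{j,y+v}(\xi_j)}\le\left(E\,e^{8\ell_{j,y}(\xi_j)}\right)^{1/2}\left(E\,e^{8t\,v\cdot\xi_j}\right)^{1/2}\le\sqrt2\,e^{150\kappa}$$

Take $C_1=151$ and apply (4) to each $G_j$. ∎

*Proof of Theorem 2:* Fix $i$, and place the origin at $m_i$.

*Step 1: one cluster seen through the window.* Let $\nu_{j,y}$ be the probability measure proportional to $e^{\ell_{j,y}}p_j$, and let $a_j(y)$ be its mean. Then

$$\nabla\log g_j(y)=t(a_j(y)-y),\qquad 0\preceq Da_j(y)=t\operatorname{Cov}(\nu_{j,y})\preceq I \tag{17}$$

where the last inequality expresses the log-concavity of $g_j$.

If $y$ is regular and $\|\theta\|=1$, the Cauchy–Schwarz inequality and (3) give

$$\nu_{j,y}(|\theta\cdot x|>u)\le\sqrt2\,\exp(C_1\kappa/4-c_0u/2)$$

Integrating this tail, we obtain

$$\int(\theta\cdot x)^2\,d\nu_{j,y}\le(C_2\kappa)^2\le(h/8)^2 \tag{18}$$

The last step holds because $h\ge Cd^{1/5}$ implies $\kappa\le2h/C$. This is where the exponent $1/5$ enters. In particular, $\|a_j(y)\|\le h/8$.

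*Step 2: the other clusters.* For $j\ne i$ put $e_j=m_j/\|m_j\|$. Call $y$ *admissible* if every point within $r$ of $y$ is regular, and $y\cdot e_j\le\Delta/8$ for all $j\ne i$.

For large $C$, (14) gives $8h\le\Delta\le r$. By Lemma 2, the whole ball $\|y\|\le\Delta/8$ is admissible. By Lemma 2 and (3), a random point of cluster $i$ is admissible with probability at least $1-\eta$.

Let $y$ be admissible. For $0\le u\le\Delta$, (17) and (18) give

$$\frac d{du}\log g_j(y-ue_j)=-t\left(u-y\cdot e_j+a_j(y-ue_j)\cdot e_j\right)\le-t(u-\Delta/4)$$

The integral over $[0,\Delta]$ is at most $-t\Delta^2/4$. Since $\log g_j$ is concave and $\|m_j\|\ge\Delta$,

$$g_j(y-m_j)\le g_j(y)\,e^{-t\Delta\|m_j\|/4} \tag{19}$$

By (16) and regularity, $g_j(y)\le e^{C_1B}g_i(y)$. This is an identity when the shapes agree.

Let $\pi_j=w_jg_j(y-m_j)/\sum_lw_lg_l(y-m_l)$ be the share of cluster $j$ in the window. Put $\rho=\Delta/h$ and $\rho_j=\|m_j\|/h\ge\rho$. From (19) and (14),

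$$\pi_j\le\frac{w_j}{w}\,e^{C_1B-\rho\rho_j/4}\le w_j\,e^{-\rho\rho_j/8}$$

For large $C$ it follows that

$$\sum_{j\ne i}\pi_j\rho_j^2\le1/100 \tag{20}$$

*Step 3: contraction.* The reweighted distribution in (2) is a mixture with weights $\pi_j$. Its component $i$ is $\nu_{i,y}$. For $j\ne i$, component $j$ has mean $m_j+a_j(y-m_j)$ and covariance at most $h^2I$. By (17), $a_j$ is 1-Lipschitz, so this mean has norm at most $3\|m_j\|$.

Bounding the covariance of the mixture by its second moment about the origin, we obtain from (18) and (20)

$$\|T(y)\|\le\frac h8+\frac{3h}{100}\le\frac h4,\qquad \|DT(y)\|\le\frac1{64}+\sum_{j\ne i}\pi_j(1+9\rho_j^2)\le\frac14 \tag{21}$$

at every admissible point. Thus $T$ is a contraction of the ball $\|y\|\le h$ into itself, and every admissible point enters this ball in one step. Moreover, $\nabla^2\log f_h=t(DT-I)$ is negative definite on the ball. This proves (a) and (c), and shows that $y_i^*$ maximises $f_h$ on the ball.

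For $h\le\|y\|\le\Delta/8$, (2) and (21) bound the radial derivative of $\log f_h$ by $-3t\|y\|/4$. Integration gives (b). ∎

**Corollary 1.** Consider two equally weighted translates of a log-concave density with covariance at most $I$, at distance $\Delta\ge C'd^{1/5}$. Gaussian mean shift with $h=c'\Delta$ misclassifies a fraction at most $C'e^{-c'\Delta}$ of the distribution.

*Proof:* Here $B=0$ and $w=1/2$. Choose $c'$ small and then $C'$ large. Then (14) holds and $h^2\ge\Delta\sqrt{\log d}$, so the claim follows from (15). ∎

Theorem 1 shows that the order of the separation is optimal. The linear exponent in the error is also optimal over the class. For a product of Laplace densities shifted along one axis, the Bayes error itself is $\frac12e^{-\Delta/\sqrt2}$.

## 5. FINITE SAMPLES

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\hat T$ be the map (2) with sample averages in place of expectations. The starting point is taken to be independent of the sample. A data point can be treated by leaving it out of its own run.

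**Theorem 3.** Assume (14), let $0<\delta<1/2$, and suppose that

$$n\ge\left(\frac{dh\,e^{\kappa+B}}{w\delta}\right)^{C_3} \tag{22}$$

Start the iteration of $\hat T$ at an independent random point of cluster $i$. With probability at least $1-\eta-\delta$, it converges to a mode $\hat y_i$ of the sample density estimate within $h/2$ of $m_i$. The point $\hat y_i$ does not depend on the starting point.

*Proof:* Let $m_i=0$, and let $M$ be a large fixed power of the quantity in parentheses in (22). We may assume that $n\ge M^{30}$.

Fix an admissible $y$ with $\|y\|^2\le2d/\delta+h^2$. For $X\sim f$ put

$$Z=E\,e^{-t\|X-y\|^2/2},\qquad \omega(x)=Z^{-1}e^{-t\|x-y\|^2/2}$$

By (16), $Z\ge w\,e^{-t(\|y\|^2+\operatorname{tr}\Sigma_i)/2}$.

*Step 1: moments of the weights.* For $j\ne i$, the function $\psi(u)=\log E\,e^{-2t\|\xi_j+ue_j-y\|^2}$ is concave. By regularity,

$$0\le\psi(u)+2t\left(\|y-ue_j\|^2+\operatorname{tr}\Sigma_j\right)\le C_1\kappa\qquad(0\le u\le r)$$

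For $u\ge\Delta$ we have $\|y-ue_j\|^2\ge\|y\|^2+3u^2/4$. Since $tr^2\ge C_1\kappa$ for large $C$, it follows that $\psi(r)\le\psi(0)$. So $\psi$ is nonincreasing beyond $r$, and

$$\psi(\|m_j\|)\le-2t(\|y\|^2+\operatorname{tr}\Sigma_j)+C_1\kappa$$

The corresponding bound for cluster $i$ follows from regularity of $y$. Therefore $E\,\omega(X)^4\le w^{-4}e^{C_1\kappa+2B}$.

*Step 2: approximation near $y$.* Let $R^2=4(\|y\|^2+d+h^2)$. For $\|v\|\le1/R$ consider the vector

$$U_x(v)=Z^{-1}e^{-t\|x-y-v\|^2/2}\,(1,\;x-y)$$

Its scalar factor is at most $e\,\omega(x)$ if $\|x-y\|\le R$, and at most $w^{-1}e^{-t\|x-y\|^2/4}$ otherwise. Hence $U_x$ and its first two derivatives are bounded in Euclidean norm, uniformly in $v$, by a function $W(x)$ with $E\,W(X)^2\le M$.

By the inequalities of Chebyshev and Markov, the following hold with probability at least $1-3/M$. The sample averages of $U_X(0)$ and $DU_X(0)$ are within $M/\sqrt n$ of their expectations, and the sample average of $W$ is at most $M^2$.

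Now $\hat T(y+v)-y$ is the ratio of the two parts of the sample average of $U_X(v)$. Its denominator has expectation 1 at $v=0$, and so exceeds $1/2$ for $\|v\|\le M^{-3}$. The second derivatives of $\hat T$ are then $O(M^6)$ on that ball. With $\zeta=M^{-7}$, the quotient rule and (21) give

$$\|\hat T(y)-T(y)\|\le\zeta/4,\qquad \|D\hat T(y+v)\|\le1/2\quad\text{for }\|v\|\le\zeta \tag{23}$$

*Step 3: the trajectory.* With probability at least $1-\eta-\delta/2$, the starting point $Y_1$ is admissible and $\|Y_1\|^2\le2d/\delta$. Condition on such a point. By (21), its iterates under $T$ satisfy $\|Y_J-y_i^*\|\le\zeta/2$ for some $J=O(\log M)$.

Apply (23) at $Y_1,\dots,Y_J$ and at $y_i^*$. The total failure probability is at most $3(J+1)/M\le\delta/2$. By induction, the sample iterates stay within $\zeta/2$ of $Y_1,\dots,Y_J$. They therefore enter the ball of radius $\zeta$ about $y_i^*$.

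By (23), $\hat T$ is a contraction of this ball into itself. Its fixed point $\hat y_i$ is a mode, because $D\hat T\prec I$ there. ∎

In the setting of Corollary 1, a sample of size $\operatorname{poly}(d,\Delta,1/\delta)\exp(O(d/\Delta^4))$ thus suffices. This is polynomial for $\Delta\ge d^{1/4}$, and is $\exp(O(d^{1/5}))$ at the resolution limit when $\delta$ is fixed.

## 6. CLUSTERS OF DIFFERENT SHAPES

For two equally weighted clusters of arbitrary log-concave shapes, again take $h=c'\Delta$. We have $B\le3$ if $h\ge d^{1/4}$ and the total variances agree, or if $h\ge d^{1/2}$. The conclusion of Corollary 1 therefore holds for $\Delta\ge C'd^{1/4}$ and $\Delta\ge C'd^{1/2}$, respectively. Both orders are optimal for the Gaussian kernel.

**Theorem 4.** In each of the following cases there is an equally weighted mixture of two log-concave clusters at distance $\Delta$ for which $f_h$ has exactly one stationary point for every $h>0$.

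(a) $\Delta\le cd^{1/4}$, and both covariances equal $I$.

(b) $\Delta\le cd^{1/2}$, and both clusters are normal with covariance at most $I$.

*Proof:* Let the first cluster be standard normal. Centre the second at $(\Delta,0)$ and give it independent coordinates. The first coordinate is normal with unit variance, and the others are copies of a variable $\xi$. In (a), $\xi$ is uniform on $[-\sqrt3,\sqrt3]$. In (b), it is normal with mean zero and variance $1/4$.

Both smoothed components have negative derivative in the absolute value of each nonzero coordinate of $z$. All stationary points therefore lie on the axis, where

$$f_h(s,0)\propto e^{-us^2/2}+\beta e^{-u(s-\Delta)^2/2},\qquad u=\frac t{1+t},\qquad \beta=\left(\sqrt{1+t}\;E\,e^{-t\xi^2/2}\right)^{d-1}$$

Put $b=u\Delta^2$ and $x=s/\Delta$. The stationary points are the fixed points in $[0,1]$ of

$$x\mapsto\left(1+\beta^{-1}e^{-b(x-1/2)}\right)^{-1}$$

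The derivative of this map is at most $b\min\{1/4,\;e^{b/2-|\log\beta|}\}$. The fixed point is thus unique if $b<4$ or if $|\log\beta|\ge b$.

In case (b), $|\log\beta|=-\frac{d-1}2\log(1-3u/4)\ge3(d-1)u/8$. This is at least $b$ whenever $\Delta^2\le3(d-1)/8$.

In case (a), let $\chi(t)=-\log(\sqrt{1+t}\,E\,e^{-t\xi^2/2})$. The standard normal density minus the density of $\xi$ has the sign pattern $+,-,+$ on the positive axis, and is orthogonal to $1$ and $x^2$. The function $e^{-tx^2/2}$ is strictly convex in $x^2$. Subtracting its chord through the two sign changes gives a function with the same sign pattern, so $\chi(t)>0$.

Furthermore, $\chi(t)/t^2\to3/20$ as $t\to0$, and $\chi(t)\to\frac12\log(6/\pi)>0$ as $t\to\infty$. Hence $\chi(t)\ge c_2u^2$ for all $t$. If $b\ge4$, then

$$|\log\beta|\ge c_2(d-1)u^2\ge4c_2(d-1)\,b/\Delta^4$$

which is at least $b$ whenever $\Delta^4\le4c_2(d-1)$. ∎

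## 7. DISCUSSION

For two log-concave clusters of the same shape and weight, the agreement with the Bayes classifier observed in [3] has a definite range of validity. Above a separation of order $d^{1/5}$, mode seeking attains the worst case Bayes error exponent up to a constant factor, without knowing the shape. Below it, nearly disjoint clusters can appear as a single hill through every spherical window. Neither a choice of radius nor a valley threshold can then recover them. Projecting the example of Theorem 1 on its first principal axis does separate the clusters, so dimension reduction can be necessary for mode seeking even when data are plentiful.

The results concern orders of magnitude. The constants have not been optimised, and those in Theorem 1 make it effective only in very high dimension. The positive results are proved for the Gaussian kernel with a radius satisfying (14). We do not know the corresponding threshold for the uniform window used in [3], beyond the lower bound of Theorem 1. Nor do we claim that the sample size (22) is necessary.

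## APPENDIX

We prove Lemma 1. The estimate (A3) and the computation leading to it come from [16,17], and are reproduced for completeness. The identity (A5) is Fathi's [18], and (A4) is a transport inequality of the kind studied by Cordero-Erausquin [19].

Convolve the density with a narrow Gaussian, restrict it to a large ball, and recentre it. Both sides of (5) converge under this approximation. We may therefore assume that $X$ has density $p=e^{-V}$ on an open ball, where $V$ is convex and smooth with bounded derivatives of all orders.

Under these conditions there is a smooth convex function $\varphi$ on $R^d$ with the following properties [20]. The measure $d\mu=e^{-\varphi}dx$ is a probability measure, the map $\nabla\varphi$ carries $\mu$ to the law of $X$, the Hessian $H=\nabla^2\varphi$ is positive definite and bounded, and

$$\log\det H=V(\nabla\varphi)-\varphi \tag{A1}$$

Integration by parts gives $\int H\,d\mu=\Sigma$. We write $|\cdot|$ for the Hilbert–Schmidt norm.

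*The second moment of $H$.* Put

$$\Gamma(u,v)=\nabla u\cdot H^{-1}\nabla v,\qquad \mathcal Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla V(\nabla\varphi)\cdot\nabla u$$

and abbreviate $\Gamma(u,u)$ to $\Gamma(u)$. By (A1), and because the cofactor matrix of $H$ is divergence free, $\int v\,\mathcal Lu\,d\mu=-\int\Gamma(u,v)\,d\mu$ for compactly supported Lipschitz $v$. Differentiating (A1) twice gives

$$\mathcal LH=Q+H\,\nabla^2V(\nabla\varphi)\,H-H,\qquad Q_{ab}=\operatorname{tr}(H^{-1}\partial_aH\,H^{-1}\partial_bH)$$

Let $G=\sum_{a,b}\Gamma(H_{ab})$. At a given point, choose an orthonormal basis in which $H$ is diagonal, with entries $\lambda_a$. Then

$$\operatorname{tr}(HQ)=\sum_{a,b,c}\varphi_{abc}^2\frac{\lambda_a^2}{\lambda_a\lambda_b\lambda_c},\qquad G=\sum_{a,b,c}\varphi_{abc}^2\frac{\lambda_b\lambda_c}{\lambda_a\lambda_b\lambda_c}$$

Symmetrising over the three indices shows that $\operatorname{tr}(HQ)\ge G$. Since $V$ is convex,

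$$\tfrac12\mathcal L|H|^2=\operatorname{tr}(H\,\mathcal LH)+G\ge2G-|H|^2 \tag{A2}$$

To integrate this inequality, use the cutoff $v_R=\min\{1,(2-\varphi/R)_+\}$. The function $\mathcal L\varphi=d-\nabla V(\nabla\varphi)\cdot\nabla\varphi$ is bounded, so

$$\int\Gamma(v_R)\,d\mu=R^{-1}\int v_R\,\mathcal L\varphi\,d\mu\to0\qquad(R\to\infty)$$

Multiply (A2) by $v_R^2$ and integrate by parts. For every $\epsilon>0$,

$$\int v_R^2(2G-|H|^2)\,d\mu\le2\int v_R|H|\sqrt{G\,\Gamma(v_R)}\,d\mu\le\epsilon\int v_R^2G\,d\mu+\frac{\sup|H|^2}{\epsilon}\int\Gamma(v_R)\,d\mu$$

Letting $R\to\infty$ and then $\epsilon\to0$ yields $2\int G\,d\mu\le\int|H|^2d\mu$.

The Brascamp–Lieb inequality [21] states that $\operatorname{Var}_\mu u\le\int\Gamma(u)\,d\mu$. Applied to the entries of $H$, it gives $\int|H|^2d\mu-\operatorname{tr}\Sigma^2\le\int G\,d\mu$. Consequently

$$\int|H|^2d\mu\le2\operatorname{tr}\Sigma^2 \tag{A3}$$

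*The transport step.* Let $\nu$ be the probability density proportional to $e^{-\lambda\|x\|^2}p(x)$, and let $D=\int\nu\log(\nu/p)$. By the theorems of Brenier and Caffarelli [22], a smooth gradient $S$ of a convex function maps the ball to itself and carries $p$ to $\nu$. It satisfies $p=\nu(S)\det\nabla S$.

For $0<\epsilon<1$, the map $S_\epsilon(x)=(1-\epsilon)x+\epsilon S(x)$ is injective, so $\int p(S_\epsilon)\det\nabla S_\epsilon\le1$. Jensen's inequality and the concavity of $\log p$ give

$$\epsilon\,E\log\frac{p(S(X))}{p(X)}+E\log\det\left(I+\epsilon(\nabla S(X)-I)\right)\le0$$

Divide by $\epsilon$ and let $\epsilon\to0$. By monotone convergence,

$$E\log\frac{p(X)}{p(S(X))}\ge E\operatorname{tr}(\nabla S(X)-I)$$

Write $(\cdot)_-$ for the negative part of a symmetric matrix. Since $u-\log(1+u)\ge u_-^2/2$ for $u>-1$,

$$D\ge E\left[\operatorname{tr}(\nabla S-I)-\log\det\nabla S\right]\ge\tfrac12E\left|(\nabla S-I)_-\right|^2 \tag{A4}$$

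Integration by parts against $\mu$ gives

$$E\,X\cdot S(X)=\int\operatorname{tr}\left(H\,\nabla S(\nabla\varphi)\right)d\mu \tag{A5}$$

Cutoffs are removed here by monotone convergence, since $S$ is bounded and the trace is nonnegative.

Now use $\|S(X)\|^2\ge2X\cdot S(X)-\|X\|^2$ and $H\succeq0$. From (A5), followed by the Cauchy–Schwarz inequality with (A3) and (A4),

$$\operatorname{tr}\Sigma-\int\|x\|^2\nu\le2\int\operatorname{tr}\left(H\,(\nabla S(\nabla\varphi)-I)_-\right)d\mu\le4\sqrt{D\operatorname{tr}\Sigma^2}$$

Finally, by the definition of $\nu$,

$$\log E\,e^{-\lambda(\|X\|^2-\operatorname{tr}\Sigma)}=\lambda\left(\operatorname{tr}\Sigma-\int\|x\|^2\nu\right)-D\le4\lambda\sqrt{D\operatorname{tr}\Sigma^2}-D\le4\lambda^2\operatorname{tr}\Sigma^2$$

which is (5). ∎
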